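# The Cost of Counting Rewards in Mean-Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the memory of a deterministic winning strategy must grow in turn-based mean-payoff games on infinite graphs, with weights in $\{-W,\dots,W\}^d$. A strategy reads the step count $n$ for free and has $b(n)$ further memory modes, which it may update in any way. Here $b$ is non-decreasing.

Consider the objective that all $d$ lim inf mean payoffs are non-negative. Over arbitrary arenas, $(1+\varepsilon)(Wn)^d$ modes suffice and $(1-\varepsilon)(Wn)^d$ modes do not. Over finitely branching arenas, $b$ suffices if and only if $b(n)/n^{d-1}\to\infty$. Thus finite branching saves one reward counter, and no encoding can save more.

More generally, $b(n)/n^d\to\infty$ suffices for every objective that depends only on the accumulation points of the running average. For monotone such objectives over finitely branching arenas, $b(n)/n^{d-1}\to\infty$ suffices. Both conditions are exact for these classes. In particular, non-negative lim sup mean payoff in dimension one, which needs only a step counter over finitely branching arenas, needs superlinearly many modes over countable ones.

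## 1 Introduction

In a game on a graph, two players move a token forever along coloured edges. Player 1 wins if the resulting sequence of colours belongs to a given *objective*. In reactive synthesis, Player 1 is a system, Player 2 is its environment, and a winning strategy is a correct controller. The memory of the strategy is then the storage that the controller needs.

**Strategy complexity.** Mean-payoff games on finite arenas need no memory [6]. On infinite arenas, or with several dimensions of weights [12], they can need infinite memory. Bose, Ibsen-Jensen, Purser, Totzke and Vandenhove [4] asked which kinds of infinite memory are enough, starting with the *step counter*. Their conclusion suggests studying the *reward counter*, which stores the sum of the weights seen so far.

Mean payoff is insensitive to errors of size $o(n)$ in that sum after $n$ steps. One might therefore expect a much smaller summary of the past to do, especially one tailored to the arena. To compare all summaries, we provide the step counter for free and count the further *modes* that a strategy can be in at step $n$. Memory has been measured as a function of time before, for instance for randomised strategies in the Big Match [8].

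**Quantitative objectives.** There are four classical mean-payoff objectives, according to whether the lim inf or the lim sup is compared with $0$, strictly or not. Memoryless strategies suffice for $\underline{\mathsf{MP}}_{>0}$ over all arenas [11]. A step counter suffices for $\overline{\mathsf{MP}}_{\ge0}$ over finitely branching arenas [4]. The cases $\underline{\mathsf{MP}}_{\ge0}$ and $\overline{\mathsf{MP}}_{>0}$ were left open in [4].

Both lim sup objectives defeat a step counter with finite memory when the branching is infinite and the weights are unbounded [4]. In countable Markov decision processes, step and reward counters together suffice for $\underline{\mathsf{MP}}_{\ge0}$, while either one with finite memory does not [10]. These lower bounds do not say how fast the additional memory has to grow.

**Our contributions.** We find these growth rates for deterministic strategies and weights in $\{-W,\dots,W\}^d$. The results are collected in Theorem 13 and Table 1.

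- *Reward counters cannot be compressed.* For the conjunction $\underline{\mathsf{MP}}^d_{\ge0}$ of $d$ lim inf conditions over arbitrary arenas, the threshold is $(Wn)^d$ modes, including the leading constant (Theorems 4 and 11). Asymptotically, this is one mode for each non-negative value of the reward vector. The lower bound holds in one countable arena, against all ways of updating the memory.
- *Reward counters can be too little.* For $\overline{\mathsf{MP}}_{\ge0}$ over countable arenas, the number of modes must be superlinear (Theorem 5). So a step counter, a reward counter and finite memory together do not suffice.
- *Barely more is always enough.* Step and reward counters with an arbitrarily slowly growing memory suffice for every objective determined by the accumulation points of the running average, or of the running sum (Theorem 9). This holds over all arenas, with any rational weights and no topological assumption.
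- *Finite branching saves one counter.* If such an objective is monotone and the arena is finitely branching, one reward counter can be dropped (Theorem 9). The resulting bound is exact for $\underline{\mathsf{MP}}^d_{\ge0}$ (Theorem 6).

| Objective | Finitely branching arenas | Arbitrary arenas |
|---|---|---|
| $\underline{\mathsf{MP}}_{>0}$ | $1$ [11] | $1$ [11] |
| $\overline{\mathsf{MP}}_{\ge0}$ | $1$ [4] | $\omega(n)$ |
| $\underline{\mathsf{MP}}_{\ge0}$ and $\overline{\mathsf{MP}}_{>0}$ | $\omega(1)$ | $\sim Wn$ |
| $\underline{\mathsf{MP}}^d_{\ge0}$ | $\omega(n^{d-1})$ | $\sim (Wn)^d$ |
| All monotone $\mathsf{MP}$-asymptotic objectives | $\omega(n^{d-1})$ | $\omega(n^d)$ |

**Table 1.** Modes needed at step $n$ beyond a step counter. An entry $\omega(f)$ means that a non-decreasing $b$ suffices if and only if $b/f\to\infty$. An entry $\sim f$ means that $b$ suffices if $\liminf b/f>1$ and does not if $\liminf b/f<1$.

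Our lower bounds reduce to deterministic approximate counting in a stream, studied by Ajtai et al. [1] and Wang [13]. Lemma 1 is a variant of Wang's potential argument. Two obstacles separate games from streams: a player can read information off the current vertex, and she can often play safe by underestimating her reward. Our arenas remove both. We use Ramsey's theorem to make the vertices uninformative, an idea applied in [4] to a fixed finite memory.

Our upper bounds imitate a winning strategy on representative histories. Choosing the worst representative is the method of [4] for open objectives; see [5] for the general role of orders in memory bounds. Our passage to the limit resembles the treatment of purely Borel conditions in [3] and classical leftmost-branch arguments [9].

**Structure.** Section 2 fixes the notation, and Section 3 proves the lower bounds. Section 4 gives the general upper bounds. Section 5 sharpens them for lim inf objectives and assembles the results.

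## 2 Preliminaries

We write $w_{\le n}$ for the prefix of length $n$ of a word $w$. Vectors are compared coordinatewise. The constant vectors are $\mathbf 0$ and $\mathbf 1$, and the unit vectors are $\mathbf e_i$. For $x\in\mathbb N^d$, let $\|x\|=\sum_i x_i$.

**Games.** An *arena* has vertices $V=V_1\uplus V_2$ and edges $E\subseteq V\times C\times V$, where $C\subseteq\mathbb Q^d$ is the set of *weights*. Every vertex has an outgoing edge, and Player $p$ chooses the edge at vertices of $V_p$. The arena is *finitely branching* if every vertex has finitely many outgoing edges. Finite paths are *histories* and infinite paths are *plays*. *Step $n$* is the moment after $n$ edges. An *objective* is a set $O\subseteq C^\omega$.

Except in Theorem 9, we take $C=\{-W,\dots,W\}^d$ for fixed integers $d,W\ge1$. When a player chooses among paths in our constructions, each option runs through fresh vertices of out-degree one.

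**Strategies.** A strategy of Player 1 maps each history ending in $V_1$ to an outgoing edge. It is *winning* from a vertex if all plays from there that are consistent with it have their weight sequence in $O$.

A *budget* is a non-decreasing function $b\colon\mathbb N\to\mathbb N_{\ge1}$. A *$b$-strategy* has a set $M_n$ of at most $b(n)$ *modes* for each step $n$, an initial mode, and functions
$$\delta_n\colon M_n\times E\to M_{n+1},\qquad f_n\colon V_1\times M_n\to E.$$
The first updates the mode and the second chooses the move. Both may depend on the arena and need not be computable.

The budget $1$ gives the step-counter strategies of [4], and constant budgets give step-counter and finite-memory strategies. Any memory structure with at most $b(n)$ states reachable at step $n$ yields $b$-strategies. A budget *suffices* for $O$ over a class of arenas if Player 1 has a winning $b$-strategy from every vertex from which she wins.

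**Quantitative objectives.** For a finite word $u$, let $\mathsf{TP}(u)$ be the sum of its letters and let $\mathsf{MP}(u)=\mathsf{TP}(u)/|u|$. Define
$$\underline{\mathsf{MP}}^d_{\ge0}=\{w:\liminf_n\min_i\mathsf{MP}(w_{\le n})_i\ge0\},\qquad \overline{\mathsf{MP}}^d_{\ge0}=\{w:\limsup_n\min_i\mathsf{MP}(w_{\le n})_i\ge0\}.$$
The first is the usual conjunction of $d$ lim inf conditions. The second requires all coordinates to be good at the same steps. For $d=1$ we omit the superscript and also use the strict variants.

Let $X$ be $\mathsf{MP}$ or $\mathsf{TP}$, and let $\mathrm{Acc}_X(w)$ be the set of accumulation points of the sequence $X(w_{\le n})$ in $[-\infty,\infty]^d$ (compare [2]). An objective is *$X$-asymptotic* if it has the form $\{w:\mathrm{Acc}_X(w)\in\mathcal F\}$ for some family of sets $\mathcal F$.

Write $A\sqsubseteq A'$ if every point of $A$ is below a point of $A'$ and every point of $A'$ is above a point of $A$. The objective is *monotone* if $\mathcal F$ can be chosen upward closed for $\sqsubseteq$. All the objectives above are monotone. So are arbitrary unions and intersections of lower bounds on the lim inf or lim sup of coordinates of $X$.

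## 3 Lower bounds

In our main constructions, Player 2 hands out rewards and Player 1 must then claim how much she received. A large overestimate costs her payoff. Any underestimate lets Player 2 postpone something that she needs.

**Approximate counting.** A *program* of length $T$ reads words over a finite alphabet $\Sigma\subseteq\mathbb N^k$. It has an initial state and one deterministic transition function for each position. Let $q_u$ be the state reached by $u$, and let $Q_t=\{q_u:|u|=t\}$.

For $q\in Q_t$, let $\mathrm{lo}_t(q)$ be the coordinatewise minimum of $\mathsf{TP}(u)$ over the words $u$ of length $t$ that reach $q$. The *spread* of the program is
$$\max_{|u|=T}\big(\|\mathsf{TP}(u)\|-\|\mathrm{lo}_T(q_u)\|\big).$$

**Lemma 1** (after Wang [13])**.** *Suppose that $\Sigma$ contains $\mathbf 0$ and all unit vectors. Let $t_0\le T$ and $S=\{\mathsf{TP}(u):u\in\Sigma^{t_0}\}$. Then the spread is at least $\sum_{t=t_0}^{T-1}(1-|Q_t|/|S|)$.*

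*Proof.* For $x\in S$ and $t\ge t_0$, let $\varphi_t(x)$ be the largest $\|\mathsf{TP}(u)\|$ over the words $u$ of length $t$ with $\mathrm{lo}_t(q_u)\le x$. A word with sum $x$ shows that $\varphi_{t_0}(x)\ge\|x\|$.

We always have $\mathrm{lo}_{t+1}(q_{uc})\le\mathrm{lo}_t(q_u)+c$. Let $u$ attain $\varphi_t(x)$. Appending $\mathbf 0$ shows that $\varphi_{t+1}(x)$ is defined and at least $\varphi_t(x)$. If $x$ is not a value of $\mathrm{lo}_t$, then $\mathrm{lo}_t(q_u)+\mathbf e_i\le x$ for some $i$. Appending $\mathbf e_i$ then gives $\varphi_{t+1}(x)\ge\varphi_t(x)+1$.

At most $|Q_t|$ points are values of $\mathrm{lo}_t$. Hence the average of $\varphi_T(x)-\|x\|$ over $S$ is at least the stated sum. Each of these differences is at most the spread. ∎

**Countable arenas.** The following gadget punishes underestimates without showing the true sum in its vertices.

**Definition 2.** The vertices of the gadget $G_N$ are the sets $D\subseteq\mathbb N$ of size $1+dWt$, for $0\le t\le N$. It is entered at a singleton $\{r\}$, and $r$ is called the *rank*.

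While $t<N$, Player 2 chooses a *letter* $c\in\{0,\dots,W\}^d$. In the same move, he adds to $D$ any $\|c\|$ numbers above $\max D$ and any $dW-\|c\|$ numbers below $\min D$. The letter $W\mathbf 1$ is always available. The edge has weight $c$ unless stated otherwise.

When $t=N$, Player 1 chooses a *claim* $x\in\{0,\dots,WN\}^d$. We write $D[x]$ for the element of $D$ that has exactly $\|x\|$ elements of $D$ above it.

Suppose that Player 2 plays the word of letters $u$. The *honest* claim $x=\mathsf{TP}(u)$ gives $D[x]=r$. If $\|x\|<\|\mathsf{TP}(u)\|$, then $D[x]$ is one of the numbers that he added above $r$.

**Lemma 3.** *Suppose that $\liminf_n b(n)/(Wn)^d<1$. There is $\theta\in(0,1)$ such that, for every $s$, infinitely many $N$ have the following property.*

*For every $b$-strategy and every copy of $G_N$ in its arena, there is a* good *rank $r$: if the play is at $\{r\}$ at step $s$, in any mode, then for every $R$, Player 2 can play a word $u$ so that the claim $x$ satisfies*

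*(a) $x_i\ge\mathsf{TP}(u)_i+\theta N$ for some $i$, or*

*(b) $D[x]>R$.*

*Proof.* Choose $\eta\in(0,\frac12)$ such that $b(n)\le(1-\eta)(1-2\eta)^d(Wn)^d$ for infinitely many $n$. Put $\theta=\eta^2/d$. Take such an $n$, and let $N=n-s$ and $t_0=\lfloor(1-\eta)N\rfloor$. If $n$ is large enough, then $t_0\ge(1-2\eta)n$.

An edge inside $G_N$ is determined by its letter and its target. For $1\le t\le N$, colour each set $D$ of size $1+dWt$ by the map
$$(m,c)\mapsto\delta_{s+t-1}(m,\text{the edge with letter $c$ and target $D$}).$$
For $t=N$, add to the colour the map from modes to claims at $D$. There are finitely many colours. Applying the infinite Ramsey theorem $N$ times gives an infinite set $A\subseteq\mathbb N$ on whose subsets each of these colourings is constant.

Let $r\in A$ have at least $dWN$ elements of $A$ below it. From $\{r\}$, Player 2 can play any word using only numbers in $A$, and he can take all the numbers that he adds above $r$ to exceed $R$. When he does so, the modes evolve as a program reading his letters, and the claim depends only on the final mode.

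In Lemma 1 we have $|S|=(Wt_0+1)^d$ and $|Q_t|\le b(n)\le(1-\eta)|S|$. So some word $u$ reaches a final mode $q$ with
$$\|\mathsf{TP}(u)\|\ge\|\mathrm{lo}_N(q)\|+\eta^2N.$$
Let $x$ be the claim in mode $q$. If $\|x\|<\|\mathsf{TP}(u)\|$, playing $u$ gives (b). Otherwise, $x_i\ge\mathrm{lo}_N(q)_i+\theta N$ for some $i$. Playing a word that reaches $q$ and attains $\mathrm{lo}_N(q)_i$ then gives (a). ∎

We also need a simple observation. Fix a winning strategy for $\underline{\mathsf{MP}}^d_{\ge0}$ and some $\gamma>0$. Call a consistent history *$\gamma$-safe* if all its consistent proper extensions have mean payoff above $-\gamma$ in every coordinate. Every consistent history has a $\gamma$-safe extension. Otherwise, repeated extension would give a consistent play in which some coordinate is at most $-\gamma$ infinitely often.

**Theorem 4.** *There is a countable arena in which Player 1 wins for $\underline{\mathsf{MP}}^d_{\ge0}$, but has no winning $b$-strategy if $\liminf_n b(n)/(Wn)^d<1$. For $d=1$, the same holds for $\overline{\mathsf{MP}}_{>0}$.*

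*Proof.* **The lim inf objective.** The game is played in rounds. A round starts at a vertex $(\ell,r)$ of Player 2, with *level* $\ell\ge1$ and rank $r\in\mathbb N$. The initial vertex is $(1,0)$.

1. Player 2 chooses $J,N\ge1$. A path with weights $(\mathbf 0^{\ell-1}(-\mathbf 1))^J\,\mathbf 1^J$, the *toll*, leads to the vertex $\{r\}$ of a copy of $G_N$. There is one copy for each pair $(\ell,N)$.
2. The gadget is played. The claim $x$ is the choice of a path of $N$ non-positive weights with sum $-x$.
3. With weight $\mathbf 0$, Player 2 moves either to $(\ell,r')$ with $r'<D[x]$, or to $(\ell+1,r')$ with any $r'$.

If Player 1 is honest, the rank decreases in every round that keeps the level. So the level tends to infinity. The total payoff is $\mathbf 0$ between rounds and non-negative outside the tolls. During a toll at level $\ell$, the mean payoff is at least $-1/\ell$ in every coordinate. Hence she wins.

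Suppose that a $b$-strategy wins, with $b$ as in the statement, and take $\theta$ from Lemma 3. Player 2 reaches a $(\theta/6)$-safe history, finishes the round, and raises the level to some $\ell$. Let $s_0$ be the step at which the next round starts.

We fix a schedule for all later rounds in advance. Given $s_j$, let $J_j=2Ws_j$ and $s_j'=s_j+(\ell+1)J_j$. Choose $N_j\ge2Ws_j'/\theta$ from Lemma 3 for the step $s_j'$, with a good rank $r_j$ for the copy $(\ell,N_j)$. Put $s_{j+1}=s_j'+2N_j+1$.

Player 2 can start round $j$ at $(\ell,r_j)$ for every $j$. For $j=0$, he chooses the rank freely when he raises the level. In round $j$, he chooses $J_j,N_j$ and applies Lemma 3 with $R=r_{j+1}$. Outcome (a) would bring a coordinate of the total payoff down to at most
$$Ws_j'-\theta N_j\le-\theta N_j/2$$
by step $3N_j$, contradicting safety. So (b) holds, and he moves to $(\ell,r_{j+1})$.

In each of these rounds, the toll brings the total payoff to at most $-J_j/2$ by step $2\ell J_j$. The lim inf mean payoff is thus at most $-1/(4\ell)$, a contradiction.

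**The lim sup objective.** Let $d=1$. With a first edge of weight $0$, Player 2 chooses a number $L\ge1$ and a rank. All later vertices store $L$ and the step count. A round starting at step $s$ with rank $r$ goes as follows.

1. Player 2 chooses $N\ge2LWs$. He moves with weight $0$ to $\{r\}$ in a copy of $G_N$ in which the letter $c$ has weight $c-W$.
2. The gadget is played. The claim $x$ is an edge of weight $0$.
3. Player 2 chooses a path of length $4N$ to the next round. If he *continues*, its weights are $0$ and he picks a rank below $D[x]$. If he *pays*, he picks any rank. The path then gains $WN-x+\lceil N/L\rceil$ with $2N$ non-negative weights, and loses the same amount with $2N$ non-positive weights.

Against an honest Player 1, he must pay infinitely often. Each payment lifts the total payoff to at least $N/L-Ws\ge N/(2L)$ by step $5N$. So she wins.

Against a $b$-strategy, he chooses $L>1/\theta$. The length of a round depends only on $N$, so he can again fix numbers $N_j$ and good ranks $r_j$ in advance, with $\lceil N_j/L\rceil\le\theta N_j$. He continues after outcome (b) and pays after outcome (a). In either case he picks the next good rank. The total payoff never exceeds $0$, and he wins. ∎

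For $\overline{\mathsf{MP}}^d_{\ge0}$, Player 1 must also remember how close to $0$ she is currently trying to get. We show that this cost multiplies with the cost of counting.

**Theorem 5.** *There is a countable arena with weights in $\{-1,0,1\}^d$ in which Player 1 wins for $\overline{\mathsf{MP}}^d_{\ge0}$, but has no winning $b$-strategy if $\liminf_n b(n)/n^d<\infty$.*

*Proof.* **The arena.** Let $H_N$ consist of $N$ copies of $G_N$, with $W=1$, played in lockstep. Its vertices are tuples $(D_1,\dots,D_N)$ of sets of equal size. A letter $c\in\{0,1\}^d$ has weight $c-\mathbf 1$, and Player 2 extends every $D_k$ according to $c$. After $N$ letters, Player 1 claims a pair $(k,x)$ with $1\le k\le N$ and $x\in\{0,\dots,N\}^d$, using an edge of weight $\mathbf 0$.

With a first edge of weight $\mathbf 0$, Player 2 chooses a rank, and the level is set to $1$. A round starts at a vertex storing the step $s$, the level $\ell$ and the rank $r$.

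1. Player 2 chooses $N>\max(s,\ell)$ and a tuple of singletons with $D_\ell=\{r\}$. A path of $N-s$ weights $-\mathbf 1$ leads to this tuple in $H_N$. There is only one copy of $H_N$, and it is always entered at step $N$.
2. The gadget is played, ending with a claim $(k,x)$.
3. Player 2 chooses a path of length $2N$ to the next round. If he *continues*, its weights are $\mathbf 0$, the new level is $k$, and he picks a rank below $D_k[x]$. If he *pays*, the new level is $k+1$ and he picks any rank. The weights are then in $\{0,1\}^d$ and sum to $2N-x_i-\lceil N/k\rceil$ in coordinate $i$.

Suppose that Player 1 always claims $(\ell,\mathsf{TP}(u))$. Then Player 2 pays infinitely often, and the level tends to infinity. After a payment at level $\ell$, every coordinate of the total payoff is at least $-\lceil N/\ell\rceil$, so the mean payoff is at least $-1/\ell$. Hence she wins.

**Few levels are tracked.** Fix a $b$-strategy with $b$ as in the statement. There are $K$ and an infinite set $I$ such that $b(2N)\le KN^d$ for all $N\in I$.

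Call a tuple *ordered* if $\max D_k<\min D_{k+1}$ for all $k<N$. An ordered tuple is determined by its union. As in Lemma 3, Ramsey's theorem therefore gives an infinite set $A_N$ with the following property. On ordered tuples inside $A_N$, the modes evolve as a program reading the letters, and the claim depends only on the final mode.

Say that a mode at step $N$ *tracks* the level $\ell$ if, in this program, every word $u$ leads from it to a claim $(k,x)$ with
$$k=\ell,\qquad \|x\|\ge\|\mathsf{TP}(u)\|,\qquad x_i<\mathsf{TP}(u)_i+\tfrac N{4d}\ \text{ for all } i.$$
The program started in such a mode has spread less than $N/4$. Lemma 1 with $t_0=\lfloor N/2\rfloor$ then gives
$$\sum_{t=t_0}^{N-1}|Q_t|>\frac N4\Big(\frac N2\Big)^d.$$
Modes that track different levels never lead to a common mode at the same step, since their claims would then agree. So for $N\in I$, the set $T_N$ of tracked levels has at most $2^{d+2}K$ elements.

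It follows that there is $\ell^*\ge1$ such that, for every $B$, infinitely many $N\in I$ satisfy $T_N\cap(\ell^*,B]=\emptyset$. Otherwise there would be arbitrarily many disjoint intervals, each meeting $T_N$ for almost all $N\in I$.

**The counter-strategy.** Put $N_{-1}=0$ and $s_j=4N_{j-1}+1$. Choose $N_j\in I$ successively so that
$$N_j>(j+1)s_j\qquad\text{and}\qquad T_{N_j}\cap(\ell^*,N_{j-1}+1]=\emptyset.$$
Player 2 uses $N_j$ in round $j$. That round starts at step $s_j$, with a level at most $N_{j-1}+1$.

Next, define ranks $r_{j,\ell}\in A_{N_j}$ for all $j$, by induction on $\ell$. Take $r_{j,\ell}$ so large that at least $2dN_j^2$ elements of $A_{N_j}$ lie below it and above all $r_{j+1,k}$ with $k<\ell$. Player 2 will ensure that if round $j$ starts at level $\ell$, then its rank is $r_{j,\ell}$.

Consider such a round and write $N=N_j$. Player 2 reserves an ordered tuple $(B_1,\dots,B_N)$ of subsets of $A_N$, each of size $2dN+1$, such that:

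- the median of $B_\ell$ is $r_{j,\ell}$;
- every reserved number exceeds $r_{j+1,k}$ for all $k<\ell$;
- every reserved number above $r_{j,\ell}$ exceeds $r_{j+1,k}$ for all $k\le N$.

This is possible because at most $2dN^2$ numbers are needed below $r_{j,\ell}$. He enters $H_N$ at the tuple of medians. From there he can play any word while keeping $D_k\subseteq B_k$ for all $k$.

Suppose that some word $u$ leads from the current mode to a claim with $k\ne\ell$ or $\|x\|<\|\mathsf{TP}(u)\|$. He plays that word, which gives $D_k[x]>r_{j+1,k}$, and continues with rank $r_{j+1,k}$.

Otherwise, all claims have $k=\ell$ and $\|x\|\ge\|\mathsf{TP}(u)\|$. If $\ell\le\ell^*$, he plays any word, and some coordinate has $x_i\ge\mathsf{TP}(u)_i$. If $\ell>\ell^*$, then $\ell$ is not tracked, so he can play a word with $x_i\ge\mathsf{TP}(u)_i+N/(4d)$ for some $i$. In both cases he pays and picks rank $r_{j+1,\ell+1}$. After the payment, coordinate $i$ of the total payoff is at most
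$$2s_j+\mathsf{TP}(u)_i-x_i-\lceil N/\ell\rceil\le2s_j-\theta N,\qquad\text{where }\theta=1/\max(4d,\ell^*).$$

Thus, at every step from $N$ to $4N+1$, some coordinate of the total payoff is at most $2s_j-\theta N$. For large $j$, its mean payoff is at most $-\theta/10$. The weights $-\mathbf 1$ that open the next round do not increase any mean. So Player 2 wins. ∎

**Finitely branching arenas.** Player 2 can still *name* an arbitrary number $N\ge1$, by walking $N$ steps along an infinite ray before leaving it. We arrange that he loses if he never leaves.

**Theorem 6.** *There is a finitely branching arena with weights in $\{-1,0,1\}^d$ in which Player 1 wins for $\underline{\mathsf{MP}}^d_{\ge0}$, but has no winning $b$-strategy if $\liminf_n b(n)/n^{d-1}<\infty$.*

*Proof.* All rays have weight $\mathbf 0$. Player 2 first names a number $L$, which all later vertices store. A round starts at a vertex $(\ell,r)$ of Player 2, with $\ell\ge1$ and $0\le r\le L$. This vertex has a self-loop of weight $\mathbf 0$. The first round starts at $(1,0)$.

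1. Player 2 names $N$. The play follows the toll $(-\mathbf 1)^{\lfloor N/\ell\rfloor}\mathbf 1^{\lfloor N/\ell\rfloor}$, and then a path with weights $\mathbf e_1^{(L-r)N}\mathbf 0^{rN}$.
2. For $LN$ steps, Player 2 chooses a unit vector as the weight. The vertices of this stage, including the last, store only $L,\ell,N$ and the position in the stage.
3. Player 1 claims $\hat r\in\{0,\dots,L\}$ and $x\in\mathbb N^d$ with $\|x\|=(2L-\hat r)N$. She does so by choosing a path of $2LN$ non-positive weights with sum $-x$.
4. With weight $\mathbf 0$, Player 2 moves either to $(\ell,r')$ with $r'<\hat r$, or to $(\ell+1,r')$ with any $r'\le L$.

Player 1 wins by claiming $r$ and her exact gain in the round. If there are infinitely many rounds, the argument is that of Theorem 4. Otherwise, the weights are eventually $\mathbf 0$.

Suppose that a $b$-strategy wins and that $b(n)\le Kn^{d-1}$ for infinitely many $n$. Player 2 names an even number $L\ge\max(4,\,2K\,8^{d-1}(d-1)!)$ and reaches a $\frac1{10dL}$-safe history. By finishing the round and raising the level, he can extend it to $(\ell,r)$ for one fixed $\ell$ and every $r$.

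For each $r$, choose a consistent extension $h_r$ ending at $(\ell,r)$ after which he cannot both bring a mean payoff to at most $-1/(4\ell)$ and then return to $(\ell,r)$. Such an extension exists, since otherwise he could do this forever and win. Using the self-loops, give all the $h_r$ the same length $s$.

Take a large $n$ with $b(n)\le Kn^{d-1}$. After each $h_r$, let Player 2 name $N=\lfloor n/(3L)\rfloor$. For large $n$, we have $N\ge2ds$ and $n\le4LN$, stage 2 ends by step $3LN\le n$, and the toll brings the mean payoff to at most $-1/(4\ell)$.

If he plays $u$ in stage 2, the gain in the round is $y=(L-r)N\mathbf e_1+\mathsf{TP}(u)$, and $\|y\|=(2L-r)N$. The claim depends only on the final mode, and it satisfies
$$\|x\|\ge\|y\|\qquad\text{and}\qquad x_i<y_i+N/d\ \text{ for all } i.\tag{1}$$
Indeed, if the first inequality failed, then $\hat r>r$ and Player 2 could return to $(\ell,r)$. If the second failed, a coordinate of the total payoff would fall to at most $-N/(2d)$ by step $5LN$, contradicting safety.

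By (1), we have $\|y\|\le\|x\|<\|y\|+N$, so the claim determines $r$. Hence extensions of different $h_r$ never share a mode at the same step of stage 2. Also by (1), for each $r$ the program formed by the modes in stage 2 has spread less than $N$.

Delete the last coordinate of the letters. This does not increase the spread, and the alphabet becomes $\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_{d-1}\}$. For $t_0=LN/2$, the set $S$ of Lemma 1 has size $\binom{t_0+d-1}{d-1}\ge t_0^{d-1}/(d-1)!$. Therefore
$$b(n)\le K(8t_0)^{d-1}\le L|S|/2.$$
The $L+1$ programs use disjoint sets of modes. So for one of them, the average of $|Q_t|$ over $t_0\le t<2t_0$ is at most $|S|/2$. By Lemma 1, its spread is at least $t_0/2\ge N$, a contradiction. ∎

Two shorter arguments give the remaining lower bounds.

**Lemma 7.** *No bounded budget suffices for $\overline{\mathsf{MP}}_{>0}$ over finitely branching arenas.*

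*Proof.* Player 2 names $L$ on a ray of weight $1$. All later vertices store $L$ and the step count. A *waiting vertex* also stores a period $\ell$ and a rank $r\in\{0,\dots,L\}$, initially $1$ and $0$. At such a vertex at step $n$, Player 2 may wait for one step, with weight $1$ if $\ell$ divides $n$ and weight $0$ otherwise.

He may instead start a *test*. A path with weights $(-1)^{4rn}0^{4(L-r)n}$ leads to a vertex that forgets $\ell$ and $r$. There Player 1 claims $\hat r\in\{0,\dots,L\}$, with weight $0$. Player 2 then moves to a waiting vertex with period $n$. He either takes an edge of weight $0$ and a rank below $\hat r$, or *pays* with a path $1^{4\hat rn+2n}$ and takes any rank.

Player 1 wins if he stays on the ray or waits forever. Otherwise, claiming $\hat r=r$ forces infinitely many payments. Each lifts the total payoff to at least $n$ by step $12Ln$, so she wins again.

Call a test *harmless* if Player 2 does not pay, or if $\hat r<r$. A harmless test never lifts the total payoff above its value at the start of the test. The periods grow geometrically from test to test. So a play with infinitely many tests, almost all harmless, has lim sup mean payoff at most $0$.

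Suppose that a winning strategy has at most $L$ modes per step, and let Player 2 name $L$. For each $r$, some consistent history $h_r$ ends at a waiting vertex of rank $r$ and cannot be brought back to rank $r$ by waiting and one harmless test. Otherwise he could repeat this forever and win.

Let all the $h_r$ wait until a common step and start a test. Two of them, with ranks $r<r'$, reach the claim in the same mode and make the same claim $\hat r$. If $\hat r>r$, Player 2 returns from $h_r$ to rank $r$ without paying. Otherwise $\hat r<r'$, and he returns from $h_{r'}$ to rank $r'$ by a harmless payment. Both cases are contradictions. ∎

**Lemma 8.** *For $d\ge2$, no bounded budget suffices for $\underline{\mathsf{MP}}^d_{\ge0}$, even in an arena with four vertices.*

*Proof.* We use two coordinates and keep the others at $0$. From $a^\pm$, Player 2 moves to $p^\pm$ with weight $(0,0)$ or $\pm(1,-1)$. From $p^\pm$, Player 1 either returns to $a^\pm$ with weight $(0,0)$, or *switches* to $a^\mp$ with weight $(-1,-1)$. The play starts at $a^+$.

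Let $(z,-z)$ be the sum of the weights chosen by Player 2. At step $n$, Player 1 switches from $p^\pm$ if $\pm z\ge\sqrt n$. Then $|z|\le\sqrt n+1$ and there are $o(n)$ switches, so she wins.

Now fix a strategy with at most $K$ modes per step. From any step, vertex $a^\pm$ and mode, consider $K+1$ ways to play the next $2K$ steps, in which Player 2 uses $0,1,\dots,K$ non-zero weights. If Player 1 switches in one of them, call it both $u$ and $u'$. Otherwise, let $u$ and $u'$ be two of them that end in the same mode. In both cases they end in the same vertex and mode, and we can order them so that $\mathsf{TP}(u)_1+\mathsf{TP}(u')_2\le-1$.

Iterating gives two consistent plays. After $2Kj$ steps, the first coordinate of one and the second coordinate of the other sum to at most $-j$. So one of the plays is losing. ∎

## 4 Asymptotic objectives

We turn to upper bounds. The idea is to group the histories of a winning strategy into few classes and to imitate one representative of each class. The representatives met along a play must approach an actual play of the winning strategy. In arbitrary arenas, we choose them so as to force this. In finitely branching arenas, Kőnig's lemma provides it, and we can use the choice to save a counter instead.

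**Theorem 9.** *Let $C\subseteq\mathbb Q^d$ be arbitrary, let $X\in\{\mathsf{MP},\mathsf{TP}\}$, and let $g$ be an unbounded budget. Suppose that Player 1 wins for an $X$-asymptotic objective from a vertex $v_0$.*

1. *She has a winning strategy that stores only the step count $n$, the $d$ coordinates of the total payoff, and one of at most $g(n)$ further values.*
2. *If the objective is monotone and the arena is finitely branching, she can omit the last coordinate of the total payoff.*

*Proof.* **Records.** Let $U_1,U_2,\dots$ be a base of open sets of $[-\infty,\infty]^d$. Choose $1\le n_1<n_2<\cdots$ with $g(n_j)\ge2^{j^2}$. The *record* of a finite or infinite sequence $y_1,y_2,\dots$ is
$$\{(i,j): i\le j\text{, and } y_n\in U_i\text{ for some } n\text{ with } n_j\le n<n_{j+1}\}.$$
Sequences of length $n$ have at most $g(n)$ different records.

The record of an infinite sequence determines its accumulation points. Indeed, $p$ is one if and only if, for each $U_i\ni p$, the record contains $(i,j)$ for infinitely many $j$. The record of a history or play is that of the values of $X$ on its non-empty prefixes.

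**The strategy.** Let $\sigma$ be winning from $v_0$. Put $k=d$ in case 1 and $k=d-1$ in case 2. The *class* of a history from $v_0$ consistent with $\sigma$ consists of its length, its last vertex, its record, and the first $k$ coordinates of its total payoff. Choose a representative of each class that occurs:

- in case 1, well-order the edges and take the lexicographically least history;
- in case 2, take a history whose last coordinate of total payoff is least. The class is finite, so one exists.

The new strategy maintains a class. It need not store the vertex, which it can see. If the representative of the current class is $h$, it plays $\sigma(h)$ at vertices of Player 1. After an edge $e$, it moves to the class of $he$. This history is again consistent with $\sigma$.

Let $\rho=e_1e_2\cdots$ be a play consistent with the new strategy. Let $h_n$ be the representative at step $n$, and let $y_n=X(h_{n-1}e_n)$. By induction, $h_n$ has the same record as $y_1,\dots,y_n$. Also by induction, $\mathsf{TP}(h_n)\le\mathsf{TP}(\rho_{\le n})$, with equality in the first $k$ coordinates. Hence the strategy stores only the permitted data, and
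$$y_n\le X(\rho_{\le n}),\qquad\text{with equality in case 1.}\tag{2}$$

**A limit play.** There is a play $\pi$ each of whose prefixes is a prefix of infinitely many $h_n$. In case 2, this is Kőnig's lemma. In case 1, $h_n$ is lexicographically at most $h_{n-1}e_n$. So for each $t$, the prefixes of length $t$ of $h_t,h_{t+1},\dots$ form a non-increasing sequence in a well-order. They are eventually constant, and their final values define $\pi$.

The play $\pi$ is consistent with $\sigma$, so it is winning. For each $j$, it shares its first $n_{j+1}$ edges with some $h_n$. Hence $\pi$ has the same record as $(y_n)$, and $\mathrm{Acc}_X(\pi)$ is the set of accumulation points of $(y_n)$.

In case 1, (2) gives $\mathrm{Acc}_X(\rho)=\mathrm{Acc}_X(\pi)$. In case 2, any subsequence on which one side of (2) converges has a further subsequence on which both sides converge, by compactness. This gives $\mathrm{Acc}_X(\pi)\sqsubseteq\mathrm{Acc}_X(\rho)$. In both cases $\rho$ is winning. ∎

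For $d=1$, case 2 covers all the mean-payoff and total-payoff objectives of [4]. Over finitely branching arenas, each of them is won with a step counter and an arbitrarily slowly growing memory.

**Corollary 10.** *Let the weights lie in $\{-W,\dots,W\}^d$. If $b(n)/n^d\to\infty$, then $b$ suffices for all $\mathsf{MP}$-asymptotic objectives over arbitrary arenas. If $b(n)/n^{d-1}\to\infty$, then $b$ suffices for all monotone ones over finitely branching arenas.*

*Proof.* Let $k$ be $d$ or $d-1$ respectively. At step $n$, the $k$ counters take at most $(2Wn+1)^k$ values. Choose $n_0$ such that $b(n)\ge(2Wn+1)^k$ for all $n\ge n_0$. Put $g(n)=1$ for $n<n_0$, and otherwise
$$g(n)=\min_{t\ge n}\lfloor b(t)/(2Wt+1)^k\rfloor.$$
This is an unbounded budget.

Apply the proof of Theorem 9, treating the first $n_0$ weights of every history as $\mathbf 0$. This does not change $\mathrm{Acc}_{\mathsf{MP}}$. The strategy has one mode at each step before $n_0$, and at most $b(n)$ modes at each step $n\ge n_0$. ∎

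## 5 Lim inf objectives

For $\underline{\mathsf{MP}}^d_{\ge0}$, the record is unnecessary and most negative counter values can be discarded. We use the following case of a theorem of Grädel and Walukiewicz [7]. Label the vertices of any arena by natural numbers, called *priorities*, and let Player 1 win if the priorities tend to infinity. Then from each vertex, one of the players has a memoryless winning strategy.

**Theorem 11.** *If $\liminf_n b(n)/(Wn)^d>1$, then $b$ suffices for $\underline{\mathsf{MP}}^d_{\ge0}$ over arbitrary arenas. For $d=1$, it also suffices for $\overline{\mathsf{MP}}_{>0}$.*

*Proof.* Choose $\varepsilon>0$ and $n_0$ such that $((W+\varepsilon)n+1)^d\le b(n)$ for all $n\ge n_0$. The mode is a vector $z\in\mathbb Z^d$, equal to $\mathbf 0$ up to step $n_0$. At each later step $n$, add the last weight to $z$, and then *reset* to $0$ every coordinate that is below $-\varepsilon n$. Each coordinate stays in $[-\varepsilon n,Wn]$, so the budget is respected.

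Give the $n$-th edge of a play priority $0$ if it causes a reset. Otherwise, give it priority $\lfloor n/\max(1,-\min_i z_i)\rfloor$, computed with the updated $z$.

Resets only increase $z$, so $z\ge\mathsf{TP}(w_{\le n})-Wn_0\mathbf 1$. Hence a word $w\in\underline{\mathsf{MP}}^d_{\ge0}$ causes finitely many resets. So does a word whose priorities tend to infinity. After the last reset, $z$ differs from the total payoff by a constant. Therefore $w\in\underline{\mathsf{MP}}^d_{\ge0}$ if and only if its priorities tend to infinity.

Take the product of the arena with the pairs $(n,z)$. Give each product vertex priority $n$, and subdivide each edge by a vertex carrying the priority of that edge. By [7], the winner of this game has a memoryless winning strategy. This is a winning $b$-strategy in the original arena.

The argument applies to either player. For $d=1$, exchanging the players and negating the weights turns the complement of $\underline{\mathsf{MP}}_{\ge0}$ into $\overline{\mathsf{MP}}_{>0}$. ∎

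For finite arenas, we use a result of Velner et al. [12]. If Player 1 wins for $\underline{\mathsf{MP}}^d_{\ge0}$ from a vertex of a finite arena, then for each $\varepsilon>0$ she has a finite-memory strategy that ensures a lim inf mean payoff of at least $-\varepsilon$ in every coordinate. As in [12], we play these strategies one after another.

**Lemma 12.** *Every unbounded budget suffices for $\underline{\mathsf{MP}}^d_{\ge0}$ over finite arenas.*

*Proof.* The objective does not depend on finite prefixes, so we may restrict the arena to the vertices from which Player 1 wins. For each $k$, take such a strategy with $\varepsilon=1/k$ from each vertex, and let $K_k$ be their total number of memory states.

Every reachable cycle in the product of the arena with one of these strategies has mean at least $-1/k$ in each coordinate. So there is $c_k\ge0$ such that their first $t$ steps always yield at least $-t/k-c_k$ in each coordinate.

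Choose $n_1<n_2<\cdots$ with $b(n_k)\ge K_k$ and $n_k\ge k(c_1+\dots+c_k)$. Player 1 plays memorylessly until step $n_1$. At step $n_k$, she starts the $k$-th strategy from the current vertex. Her total payoff at step $n$ is then at least $-o(n)$ in each coordinate. ∎

**Theorem 13.** *Let the weights range over $\{-W,\dots,W\}^d$, and let $b$ be a budget.*

1. *Over arbitrary arenas, $b$ suffices for $\underline{\mathsf{MP}}^d_{\ge0}$ if $\liminf_n b(n)/(Wn)^d>1$, and does not if this lim inf is below $1$. For $d=1$, the same holds for $\overline{\mathsf{MP}}_{>0}$.*
2. *Over arbitrary arenas, $b$ suffices for $\overline{\mathsf{MP}}^d_{\ge0}$ if and only if $b(n)/n^d\to\infty$. In that case it suffices for all $\mathsf{MP}$-asymptotic objectives.*
3. *Over finitely branching arenas, $b$ suffices for $\underline{\mathsf{MP}}^d_{\ge0}$ if and only if $b(n)/n^{d-1}\to\infty$. In that case it suffices for all monotone $\mathsf{MP}$-asymptotic objectives. For $d=1$, the same equivalence holds for $\overline{\mathsf{MP}}_{>0}$.*
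4. *Over finite arenas with $d\ge2$, $b$ suffices for $\underline{\mathsf{MP}}^d_{\ge0}$ if and only if it is unbounded.*

*Items 1 and 2 also hold with countable arenas in place of arbitrary ones.*

*Proof.* Item 1 combines Theorems 4 and 11. Item 2 combines Theorem 5 and Corollary 10. Item 3 combines Theorem 6, Lemma 7 and Corollary 10. Item 4 combines Lemmas 8 and 12. ∎

## 6 Conclusion

For the conjunction of $d$ non-strict lim inf mean-payoff conditions with bounded integer weights, the number of modes needed beyond a step counter grows with exponent $0$ over finite arenas, $d-1$ over finitely branching arenas, and $d$ over arbitrary arenas. This helps explain the success of step counters in [4]: finite branching saves one reward counter, and in dimension one there is only one to save.

We have not settled the boundary case $\liminf_n b(n)/(Wn)^d=1$ in item 1 of Theorem 13, nor the exact rates for total-payoff objectives. Our lower bounds concern deterministic strategies. We leave open how much random memory updates can save when Player 1 only has to win almost surely.
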